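# Instance-optimal entropy estimation: moment matching attains the two-point bound at every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an estimator of the Shannon entropy and of the power sums of order less than one that is optimal at each individual discrete distribution. Its error at $P$ is at most a constant times the largest change in the functional that a constant-factor smaller sample cannot detect, up to relabeling of the symbols. There is no logarithmic loss and no additive slack. The estimator solves one linear program, which depends on neither the support size nor the functional. The key step localizes one-sided polynomial approximations by means of an interlacing factorization.

## 1. Introduction and Main Results

Suppose that we observe independent samples from $P=(p_1,\dots,p_S)$ in the probability simplex $\mathcal M_S$ and wish to estimate

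$$H(P)=\sum_{i=1}^S f(p_i),\qquad f(x)=\begin{cases}-x\ln x,&\alpha=1,\\ (x^\alpha-x)/(1-\alpha),&0<\alpha<1.\end{cases}$$

This is the Shannon entropy for $\alpha=1$, and an affine function of the power sum $\sum_i p_i^\alpha$ otherwise. The worst-case error over $\mathcal M_S$ is well understood. We ask how small the error can be at the distribution that actually generated the data.

The *profile* of a sample is $(\varphi_j)_{j\ge1}$, where $\varphi_j$ counts the symbols seen exactly $j$ times. Let $\Phi_n(P)$ be its law under $n$ samples from $P$. Our benchmark is

$$\omega_n(P)=\sup\Big\{|H(Q)-H(P)|:\ Q\in\mathcal M_S,\ \mathrm{TV}(\Phi_n(P),\Phi_n(Q))\le\tfrac12\Big\}.$$

It is the label-free version of the hardest local alternative of Cai and Low (2015). Three facts, proved in Section 3, motivate it.

1. An error of order $\omega_n(P)$ is unavoidable even when the sorted distribution is known to be that of $P$ or of one specified alternative.
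2. No confidence interval that is valid on $\mathcal M_S$ can be reliably shorter than $\omega_n(P)$ at all relabelings of $P$, even if it is designed for $P$.
3. The benchmark is at most a constant times the minimax risk, and it can be polynomially smaller.

Two families of estimators dominate the literature. The first uses unbiased estimates of approximating polynomials. It gives the minimax rates (Jiao et al., 2015; Wu and Yang, 2016), and Polyanskiy and Wu (2019) explain the worst-case optimality of linear estimators through convex duality. We will see that no estimator linear in the profile attains $\omega_n(P)$ everywhere. Hao and Orlitsky (2020) obtain a guarantee at each $P$, but relative to the empirical estimator on a logarithmically larger sample. That benchmark requires nearly $S$ samples even at the uniform distribution, where about $\sqrt S$ suffice.

The second family fits an unlabeled distribution to the profile. It includes linear programming (Efron and Thisted, 1976; Valiant and Valiant, 2017), local moment matching (Han, Jiao and Weissman, 2018), profile maximum likelihood (Acharya et al., 2017) and the mixture likelihood (Ma and Yang, 2025). The known optimality results for these methods as entropy estimators are worst-case. Profile maximum likelihood also has a competitive analysis, but this multiplies the error probability by $\exp(n^{1/3+o(1)})$ in general (Han and Shiragur, 2021; Han, 2021). Instance-wise guarantees are known for learning a labeled distribution (Valiant and Valiant, 2016) and for the collision probability, which is a polynomial (Adar, 2026). To our knowledge, the following question was open.

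**Question 1.** Is there an efficiently computable estimator of entropy that attains the two-point bound at every distribution, for all sample and support sizes, up to constant factors?

The answer is yes.

**Theorem 1.** *Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$. There are constants $C,n_0$, depending only on $\alpha$ and $\delta$, such that for all $n\ge n_0$, $S\ge2$ and $P\in\mathcal M_S$, the estimator $\hat H$ of Section 2.3, computed from $2^{14}n$ samples, satisfies*

$$\mathbb P\big(|\hat H-H(P)|\le C\,\omega_n(P)\big)\ge1-\delta .$$

*The estimator solves one linear program with $O(n^2)$ variables and $O(\ln n)$ constraints. This program does not depend on $S$ or $\alpha$.*

Since the estimator does not use $S$, the theorem applies with $S$ equal to the true support size, which gives the smallest benchmark. The factor $2^{14}$ is not optimized. Worst-case optimality follows at once.

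**Corollary 1.** *With probability at least $1-\delta$, the error of $\hat H$ is at most a constant times the minimax absolute-error risk over $\mathcal M_S$ for $n$ samples. For Shannon entropy and $n\gtrsim S/\ln S$, it is $O\big(\frac S{n\ln n}+\frac{\ln S}{\sqrt n}\big)$.*

The same estimator also exploits structure that it is not told about.

**Corollary 2.** *Let $\alpha=1$. Suppose the entries of $P$ lie in $[1/(cS),c/S]$ and take at most $d$ distinct values. If $n\ge C'S^{1-1/(2d)}$, then with probability at least $1-\delta$,*

$$|\hat H-H(P)|\le C'\sqrt{S^{1-1/(2d)}/n},$$

*where $C'$ depends only on $c,d,\delta$.*

The proof of Theorem 1 has three steps. First, any nonnegative measure that matches certain damped moments of $P$, up to their sampling noise, can be rounded to a distribution that is indistinguishable from $P$. Second, duality then gives two polynomials, depending on $P$, that enclose $f$ and certify the value of $H(P)$ to within a constant times $\omega_n(P)$. Third, these polynomials can be localized so that their dependence on $\varphi_j$ decays geometrically in $j$. One moment-matching program therefore benefits from all such certificates, and pays nothing for the growing number of moments.

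Section 2 constructs the estimator and Section 3 derives the consequences. Theorem 1 combines the upper bound proved in Appendix A with the lower bound proved in Appendix B. Appendices C and D prove the remaining lemmas.

*Notation.* We write $k_j(x)=e^{-x}x^j/j!$, $k(x)=(k_j(x))_{j\ge0}$ and $\nu(\phi)=\int\phi\,d\nu$. The symbols $\wedge,\vee$ denote minimum and maximum. Constants in $\lesssim$ depend only on $\alpha$ and $\delta$. We often use

$$f''(x)=-\alpha x^{\alpha-2},\qquad f(x)-xf'(x)=x^\alpha,$$

together with $f\ge0$ on $[0,1]$ and $-x\ln x\le f(x)\le0$ on $[1,\infty)$.

## 2. Estimator Construction

We start from a linear estimator whose bias comes only from rare symbols, and estimate that bias by moment matching.

### 2.1 A Linear Estimator and Its Bias

Let $\rho(dt)=t^{\alpha-1}dt/(\Gamma(\alpha)\Gamma(2-\alpha))$ on $(0,\infty)$. Then

$$f(x)=\int\Big(\frac x{x+t}-\frac x{1+t}\Big)\rho(dt).\tag{1}$$

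For $B\ge1$ define

$$f_B(x)=\int\frac x{x+t}\,e^{-Bt}\rho(dt),\qquad b(x)=e^{-x}f_1(x).$$

Note that $0\le b(x)\lesssim e^{-x}$ and $f_1(Bx)=B^\alpha f_B(x)$. Following Grassberger (1988), put $g(0)=0$ and, for $j\ge1$,

$$g(j)=\frac1{1-\alpha}\Big(\frac{j!}{\Gamma(j+1-\alpha)}-j\Big)\quad(\alpha<1),\qquad g(j)=-j\frac{\Gamma'(j)}{\Gamma(j)}\quad(\alpha=1).$$

**Lemma 1.** *If $X\sim\mathsf{Poi}(x)$, then $\mathbb Eg(X)=f(x)-b(x)$. Moreover, for every real $s$,*

$$\mathrm{Var}(g(X)-sX)\lesssim x\big[(f'(x\vee1)-s)^2+(x\vee1)^{2\alpha-3}\big].$$

### 2.2 Localization of One-Sided Approximations

If two nonnegative measures have similar moments, then polynomials lying above and below a function bound the difference of its two integrals. The benchmark supplies such polynomials for $f$, whereas the estimator needs them for its bias. The next lemma transfers one to the other, with a constant independent of the degree.

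**Lemma 2.** *For every real polynomial $u$ and every $B\ge1$ there is a real polynomial $v$ with the following properties.*

1. *At every $x\ge0$, the number $v(x)-f_B(x)$ lies between $0$ and $u(x)-f(x)$.*
2. *For every $R>0$, with maxima taken over complex $z$,*
$$\max_{|z|\le R/2}|v(z)|\lesssim\max_{|z|=R}|u(z)|+|f(R)|+R.$$

The proof depends on the positivity of $\rho$. It uses an elementary case of the factorization of generalized Nevanlinna functions (Dijksma et al., 2000).

### 2.3 Final Estimator

Set $m=2n$, $B=2^{12}$, $N=Bm$, $K=\lceil\log_2N\rceil$ and $c_1=8/\delta$. There are $2N$ samples available.

1. Draw $T\sim\mathsf{Poi}(N)$. If $T\notin[1,2N]$, output $0$. Otherwise compute the symbol counts $X_i$ and the profile $(\varphi_j)$ of the first $T$ samples.
2. Among nonnegative measures $\nu$ on the grid $\{0,\frac1N,\frac2N,\dots,N\}$, minimize $\nu(k_0)$ subject to
$$\nu(x)\le N,\qquad |\nu(k_j)-\varphi_j|\le c_12^j\sqrt{1+\varphi_j}\quad(1\le j\le K).\tag{2}$$
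Call a minimizer $\hat\mu$. If the program is infeasible, set $\hat\mu=0$.
3. Output
$$\hat H=T^{-\alpha}\Big(\sum_ig(X_i)+\hat\mu(b)-f(T)\Big).$$

The program is of Efron–Thisted type. Minimizing the expected number of unseen symbols removes the need to know $S$; similar minimizations appear in Valiant and Valiant (2017) and Han, Jiao and Weissman (2018). The tolerances grow geometrically, so a union bound over $j$ costs only a constant.

To state the performance of $\hat H$, let

$$\lambda_i=mp_i,\qquad \bar\lambda_i=\lambda_i\vee1,\qquad M=\sum_ip_i^\alpha,\qquad A=\sum_{i=1}^Se^{-\lambda_i},$$

$$G(s)=\sum_if(sp_i)=s^\alpha H(P)+f(s),\qquad\beta=G'(m),\qquad h(x)=f(x)-\beta x.$$

Then $G''(s)=-\alpha s^{\alpha-2}M$. The variance term is

$$V=\sum_i\lambda_i\big(h'(\bar\lambda_i)^2+\bar\lambda_i^{2\alpha-3}\big).$$

For the bias term, define damped moments, their noise levels, and a norm on polynomials $u=\sum_ju_jx^j$:

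$$m_j=\sum_{i=1}^S\lambda_i^je^{-4\lambda_i}+\int_0^\infty x^je^{-4x}dx,\qquad\sigma_j=\sqrt{j!\,m_j},\qquad\|u\|=\sum_{j\ge0}4^{-j}\sigma_j|u_j|.$$

Let

$$U=\inf\Big\{\sum_{i=1}^Se^{-4\lambda_i}(u^+-u^-)(\lambda_i)+\|u^+\|+\|u^-\|\Big\},\tag{3}$$

where the infimum is over polynomials with $u^-\le f\le u^+$ on $[0,m]$. Finally, put $W=A$ if $A\le1$, and $W=U+\sigma_1+\sigma_2$ otherwise.

**Theorem 2.** *For $n\ge n_0$, with probability at least $1-\delta$,*

$$m^\alpha|\hat H-H(P)|\lesssim W+\sqrt V+m^{\alpha-1}M.$$

Theorem 3 in Appendix B shows that the right side is $\lesssim m^\alpha\omega_n(P)$.

## 3. Applications

We first justify the benchmark by the standard arguments of Le Cam and of Low (1997).

**Proposition 1.** *Consider procedures based on $n$ samples.*

1. *If $\mathrm{TV}(\Phi_n(P),\Phi_n(Q))\le\frac12$, then every estimator errs by at least $|H(P)-H(Q)|/2$ with probability at least $\frac14$ at some relabeling of $P$ or $Q$.*
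2. *Every confidence interval with coverage at least $0.9$ on $\mathcal M_S$ has length at least $\omega_n(P)$ with probability at least $0.3$ at some relabeling of $P$.*

*Proof.* Relabel the symbols uniformly at random. The probability of a sample then depends only on its profile, so the two resulting mixtures are within total variation $\frac12$. This gives the first claim. Under the mixture for $P$, the interval contains $H(P)$ with probability at least $0.9$ and $H(Q)$ with probability at least $0.4$. Letting $Q$ approach the supremum gives the second claim. ∎

Thus $\omega_n(P)$ is at most eight times the minimax risk. Together with the rate of Jiao et al. (2015) and Wu and Yang (2016), this proves Corollary 1.

*Proof of Corollary 2.* Constants here may depend on $c$ and $d$. We may assume that the numbers $Sp_i$ take exactly $d$ values. Let $u^+$, of degree at most $2d-1$, interpolate $f$ and $f'$ at these values. Let $u^-$, of degree at most $2d$, do the same and also interpolate $f$ at $0$. Their coefficients are bounded, by Newton's interpolation formula. Since $f^{(2d)}<0<f^{(2d+1)}$, the remainder formula gives $u^-\le f\le u^+$ on $[0,\infty)$.

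Write $F_j(Q)=\sum_iq_i^j$. From $H(Q)=\ln S+S^{-1}\sum_if(Sq_i)$ we obtain

$$|H(Q)-H(P)|\lesssim\max_{2\le j\le2d}S^{j-1}|F_j(Q)-F_j(P)|.$$

Put $\eta^2=S^{1-1/(2d)}/n$. Under any distribution in $\mathcal M_S$, the fraction of $j$-subsets of the sample whose members coincide is a function of the profile with mean $F_j$. Its variance is

$$\lesssim\sum_{r=1}^jn^{-r}F_{2j-r}\le F_j^2\sum_{r=1}^j(nF_j^{1/j})^{-r}\lesssim\eta^2F_j^2,$$

because $F_j\ge S^{1-j}$. If the profiles of $P$ and $Q$ are within total variation $\frac12$, Chebyshev's inequality gives $|F_j(Q)-F_j(P)|\lesssim\eta(F_j(P)+F_j(Q))$. For small $\eta$ this is $\lesssim\eta S^{1-j}$. Hence $\omega_n(P)\lesssim\eta$, and Theorem 1 applies. ∎

Nonlinearity is necessary for these gains. Take $S=\lceil n^{7/4}\rceil$ and the uniform distributions on $S'=S,2S,4S$ symbols. Corollary 2 makes $\hat H$ consistent for Shannon entropy at all three. With probability tending to one, no symbol appears three times and $\varphi_2=(1+o(1))n^2/(2S')$. An estimator that is affine in the profile is then affine in $\varphi_2$, so it cannot be within $o(1)$ of $\ln S'$ in all three cases. A constant-factor increase in the sample size does not change this.

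## Appendix A. Estimator Analysis

We analyze independent counts $X_i\sim\mathsf{Poi}(Np_i)$ with $T=\sum_iX_i$. This describes the estimator on the event $1\le T\le2N$. Let $\mu=\sum_{i=1}^S\delta_{Np_i}$ and $\bar\varphi_j=\mu(k_j)$ for $j\ge0$.

### A.1 Feasibility

For $j\ge1$, $\varphi_j$ is a sum of independent indicators with mean $\bar\varphi_j$. Hence $\mathrm{Var}\,\varphi_j\le\bar\varphi_j$ and

$$\mathbb E\frac1{1+\varphi_j}=\int_0^1\mathbb Es^{\varphi_j}\,ds\le\int_0^1e^{-(1-s)\bar\varphi_j}ds\le\frac1{\bar\varphi_j}.$$

By Cauchy–Schwarz, $\mathbb E[|\varphi_j-\bar\varphi_j|/\sqrt{1+\varphi_j}]\le1$. By Markov's inequality and a union bound, $\mu$ satisfies the moment constraints in (2) with half their tolerance, except with probability $2/c_1=\delta/4$.

Split each atom of $\mu$ between its two neighboring grid points, preserving its mean. For an atom at $x$, this has variance at most $x/N$. Since $|k_j''|\le2$ and $\mu(x)=N$, each $\mu(k_j)$ changes by at most $1$. On the event above the rounded measure is feasible, so $\hat\mu(k_0)\le\mu(k_0)+1$.

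Adding mass to $\hat\mu$ at $0$ changes neither $\hat\mu(b)$ nor the constraints. For the analysis we may therefore assume

$$|(\hat\mu-\mu)(k_0)|\le1,\qquad|(\hat\mu-\mu)(k_j)|\le2c_12^j\sqrt{1+\varphi_j}\quad(j\ge1).\tag{4}$$

For $j>K$ the second inequality holds because $k_j(x)\le x$ and $N\le2^j$.

### A.2 Performance of Moment Matching

We show that, with probability at least $1-\delta/2$,

$$|(\hat\mu-\mu)(b)|\lesssim W.\tag{5}$$

Suppose first that $A\le1$. Then $\sum_j2^{-j}\bar\varphi_j=\sum_ie^{-B\lambda_i/2}\le1$. With probability at least $1-1/c_1$, therefore, $\varphi_j\le c_12^j$ for every $j\ge1$. In that case the zero measure is feasible and is the unique minimizer. The error is $\mu(b)\lesssim A=W$.

Now let $A>1$. Choose $u^\pm$ whose cost in (3) is at most $2W$, and set $\Lambda(R)=\max_{j\ge0}R^j/\sigma_j$. Since $|u_j^\pm|\le2W4^j/\sigma_j$,

$$\max_{|z|=R}|u^\pm(z)|\le4W\Lambda(8R).$$

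We also have $|f(R)|+R\lesssim W\Lambda(8R)$. Indeed, $R\le\sigma_1\Lambda(R)$ for all $R$. For $R\le1$, the value $f(R)$ lies between $u^-(R)$ and $u^+(R)$. For $R>1$, we have $|f(R)|\le R^2\le\sigma_2\Lambda(R)$.

Apply Lemma 2 to $u^\pm$ to obtain $v^\pm$ with $\max_{|z|\le R/2}|v^\pm|\lesssim W\Lambda(8R)$. Both $(j!)$ and the moment sequence $(m_j)$ are log-convex, hence so is $(\sigma_j)$. At $R_j=\sigma_{j+1}/\sigma_j$, the maximum defining $\Lambda$ is therefore attained at index $j$. Cauchy's estimate on the circle of radius $R_j/16$ gives

$$|v_j^\pm|\lesssim W\,16^j/\sigma_j.$$

Define

$$w^\pm(x)=B^\alpha e^{-x}v^\pm(x/B)=\sum_jw_j^\pm k_j(x),\qquad w_j^\pm=B^{\alpha-j}j!\,v_j^\pm.$$

By the first part of Lemma 2, $w^-\le b\le w^+$ on $[0,N]$, and

$$\mu(w^+-w^-)\le B^\alpha\sum_ie^{-B\lambda_i}(u^+-u^-)(\lambda_i)\lesssim W.$$

Moreover, $(\sigma_j/j!)^2\ge B^{-j}\bar\varphi_j+4^{-j-1}\ge B^{-j}(1+\bar\varphi_j)/4$. Since $16/\sqrt B=1/4$,

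$$|w_j^\pm|\lesssim W\,4^{-j}/\sqrt{1+\bar\varphi_j}.$$

Both $\hat\mu$ and $\mu$ are nonnegative, so (4) yields

$$|(\hat\mu-\mu)(b)|\le\mu(w^+-w^-)+\max_\pm|(\hat\mu-\mu)(w^\pm)|\lesssim W\Big(1+\sum_{j\ge1}2^{-j}\sqrt{\frac{1+\varphi_j}{1+\bar\varphi_j}}\Big).$$

The last sum has expectation at most $1$, so it is at most $4/\delta$ except with probability $\delta/4$. This proves (5).

### A.3 Overall Performance

Let $Y=\sum_i(g(X_i)-G'(N)X_i)$. By Lemma 1,

$$T^\alpha(\hat H-H(P))=(Y-\mathbb EY)+(\hat\mu-\mu)(b)-\big[G(T)-G(N)-G'(N)(T-N)\big].$$

Since $f'(Bx)-G'(N)=B^{\alpha-1}h'(x)$, Lemma 1 also gives $\mathrm{Var}\,Y\lesssim V$. For $\lambda_i\le1$ this uses that $f'$ is bounded on $[1,B]$.

By Chebyshev's inequality, $|Y-\mathbb EY|\lesssim\sqrt V$ and $|T-N|\lesssim\sqrt N$ hold together with probability at least $1-\delta/2$. For $n\ge n_0$ we then have $T\in[N/2,2N]$, and the bracket is $O(m^{\alpha-1}M)$. Combining this with (5) proves Theorem 2. ∎

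## Appendix B. Instance-Wise Lower Bound

Put $\Omega=m^\alpha\omega_n(P)$.

**Theorem 3.** *For $n\ge n_0$, $S\ge2$ and $P\in\mathcal M_S$,*

$$W+\sqrt V+m^{\alpha-1}M\lesssim\Omega.$$

Theorems 2 and 3 together prove Theorem 1. Throughout this appendix, let

$$\kappa=1+|\beta|,\qquad L=\sum_{\lambda_i\le1}\lambda_i,\qquad D=\sum_i\lambda_ie^{-\lambda_i}.$$

### B.1 Removing the Normalization

For $y\in[0,\infty)^S$, let $\Phi(y)$ be the law of the profile of independent $\mathsf{Poi}(y_i)$ counts. Call $y$ *admissible* if $\mathrm{TV}(\Phi(y),\Phi(\lambda))\le\frac14$. Product Poisson laws satisfy $\mathrm{TV}\le\|\sqrt y-\sqrt\lambda\|_2$, so $\|\sqrt y-\sqrt\lambda\|_2\le\frac14$ is sufficient.

**Lemma 3.** *We have $m^{\alpha-1}M\lesssim\Omega$. Moreover, every admissible $y$ satisfies $|\sum_ih(y_i)-\sum_ih(\lambda_i)|\lesssim\Omega$.*

*Proof.* Write $P=s_0P_1+(1-s_0)P_2$, where $P_1,P_2\in\mathcal M_S$ have disjoint supports, $s_0\le\frac12$, and either $s_0\ge\frac14$ or $P_2$ is a point mass. To do so, isolate a symbol of mass at least $\frac12$ if there is one, and otherwise select symbols greedily. Let $M_1,M_2\ge1$ be the power sums of $P_1,P_2$, so that $M\le M_1+M_2$.

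Put $\bar s=s_0\vee\frac1n$ and $\ell=c\sqrt{\bar s/n}$. For a small absolute constant $c$ and all $s\in[s_0,s_0+2\ell]$, the distribution $Q_s=sP_1+(1-s)P_2$ satisfies $n\|\sqrt{Q_s}-\sqrt P\|_2^2\le\frac14$. Hence $|H(Q_s)-H(P)|\le\omega_n(P)$. On this interval $s\le2\bar s$ and $-\partial_s^2H(Q_s)\ge\alpha(M_1/s+M_2)$. A second difference gives

$$\omega_n(P)\gtrsim(M_1+\bar sM_2)/n\gtrsim M/n.$$

Now let $y$ be admissible, $s=\sum_iy_i$ and $Q=y/s$. The profile determines the total count, so $\mathrm{TV}(\mathsf{Poi}(s),\mathsf{Poi}(m))\le\frac14$. Chebyshev's inequality then gives $|\sqrt s-\sqrt m|\le2$. For large $n$, each total is at least $n$ with probability at least $\frac78$. Subsampling $n$ observations shows that $\mathrm{TV}(\Phi_n(Q),\Phi_n(P))\le\frac12$. Finally,

$$\sum_ih(y_i)-\sum_ih(\lambda_i)=s^\alpha(H(Q)-H(P))+\big[G(s)-G(m)-G'(m)(s-m)\big],$$

and the bracket is $O(m^{\alpha-1}M)$. ∎

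### B.2 The Variance Term

**Lemma 4.** *Let $\eta_i\in[0,1]$. In (a) and (b), sums run over indices with $\lambda_i>0$.*

*(a) If $\sum_i\lambda_i\eta_i^2\le1$, then $\sum_i\eta_i\lambda_i|h'(\lambda_i)|\lesssim\Omega$.*

*(b) If the numbers $\sqrt{\lambda_i}$, $i\in I$, lie in an interval of length $O(1)$ and $\sum_{I}\lambda_i^2\eta_i^2\le1$, then $\sum_I\eta_i\lambda_i^\alpha\lesssim\Omega$.*

*(c) If $\min_i\lambda_i\le1$, then $\kappa\lesssim\Omega$.*

*Proof.* (a) The vector $y_i=\lambda_i(1-\frac14\eta_i\,\mathrm{sgn}\,h'(\lambda_i))$ is admissible. Apply Lemma 3 and the concavity of $h$.

(b) By subdividing, assume that the interval has length $\gamma$, a small absolute constant. For $i\in I$ let $y_i=\lambda_i(1\pm\gamma\sqrt{\eta_i})$ with independent fair signs, and leave the other entries unchanged. All $\lambda_i,y_i$ with $i\in I$ lie in an interval $J$ of length at most $3\gamma$ on the square-root scale. Since $\sum_j|k_j'(x)|\le x^{-1/2}$, the vector $w_j=(1-\gamma)\inf_Jk_j$ satisfies

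$$\sum_{j\ge0}\big(\sup_Jk_j-w_j\big)\le7\gamma.$$

Put $\pi_i=k(\lambda_i)-w$ and $\pi_i'=k(y_i)-w$. Generate the count of symbol $i$ by assigning it the value $j$ with probability $\pi_i(j)$, and drawing from the normalized vector $w$ if it remains unassigned. Do the same for $y$ using $\pi_i'$. Given the numbers of symbols assigned to each value, the profile is produced by the same random map in both cases.

Apply Lemma 7 to both lists, with $r=(a+a')/2$, where $a=\sum_I\pi_i$ and $a'=\sum_I\mathbb E\pi_i'$. For either list $\mathbb E\tau\le14\gamma$. Since $\pi_i\ge\gamma k(\lambda_i)$, Cauchy–Schwarz gives

$$\sum_j\frac{(a_j'-a_j)^2}{a_j}\le\frac1\gamma\sum_I\chi^2\big(\mathbb Ek(y_i)\,\|\,k(\lambda_i)\big)=\frac1\gamma\sum_I\big(\cosh(\gamma^2\lambda_i\eta_i)-1\big)\le\gamma^3.$$

By (10), $\mathbb E\,\mathrm{TV}(\Phi(y),\Phi(\lambda))=O(\sqrt\gamma)$. For small $\gamma$, the vector $y$ is admissible with probability greater than $\frac12$. Some choice of signs therefore makes both $y$ and $2\lambda-y$ admissible. Adding the two bounds from Lemma 3 gives

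$$\Omega\gtrsim\sum_I\big[2f(\lambda_i)-f(y_i)-f(2\lambda_i-y_i)\big]\gtrsim\sum_I\eta_i\lambda_i^\alpha.$$

(c) Increasing an entry $\lambda_i\le1$ by $\frac1{32}$ or by $\frac1{16}$ gives an admissible vector. The second difference of $h$ shows that $1\lesssim\Omega$. The first difference then shows that $|\beta|\lesssim\Omega$. ∎

**Lemma 5.** *We have $V\lesssim\Omega^2$ and $\sum_{\lambda_i\le1}f(\lambda_i)\lesssim\Omega\sqrt{1+L}$.*

*Proof.* *Large entries.* Apply Lemma 4(a) on $\{\lambda_i>1\}$, with $\eta_i$ proportional to $|h'(\lambda_i)|$ and $\sum\lambda_i\eta_i^2=1$. This gives $\sum_{\lambda_i>1}\lambda_ih'(\lambda_i)^2\lesssim\Omega^2$. It also controls the terms $\lambda_i^{2\alpha-2}$ of $V$, except on

$$I=\{i:\lambda_i>1,\ |h'(\lambda_i)|<\lambda_i^{\alpha-3/2}\}.$$

If $x<x'$ are two entries indexed by $I$, then

$$\alpha(2x)^{\alpha-2}\big((x'-x)\wedge x\big)\le h'(x)-h'(x')\le2x^{\alpha-3/2}.$$

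Hence $x\le(8/\alpha)^2$ or $\sqrt{x'}-\sqrt x\le4/\alpha$. So $I$ is the union of two sets to which Lemma 4(b) applies. Taking $\eta_i$ proportional to $\lambda_i^{\alpha-2}$, with $\sum_I\lambda_i^2\eta_i^2=1$, gives $\sum_I\lambda_i^{2\alpha-2}\lesssim\Omega^2$.

*Small entries.* In the rest of the proof, sums run over $0<\lambda_i\le1$. We may assume $L>0$, so that $1\le\kappa\lesssim\Omega$. Lemma 4(b) with $\eta_i=1\wedge((1+L)\lambda_i)^{-1/2}$ gives

$$\sum\lambda_i^\alpha\le\sum\lambda_i^\alpha\big(\sqrt{1+L}\wedge\lambda_i^{-1/2}\big)\lesssim\Omega\sqrt{1+L}.\tag{6}$$

For $\alpha<1$ this bounds $\sum f(\lambda_i)$ as claimed.

For $\alpha=1$, put $t=1/(8+8L)$. Merge the entries below $t$ into groups with sums in $[t,2t)$, apart from at most one smaller group. Under the natural coupling, the profile changes only if some group receives two or more observations. This has probability at most $tL\le\frac18$, so the merged vector is admissible. Lemma 3 gives

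$$\sum f(\lambda_i)\lesssim\Omega+1+\sum\lambda_i\ln\frac1{\lambda_i\vee t}\lesssim\Omega\sqrt{1+L},$$

where the last step uses $\ln(1/x)\le x^{-1/2}$ and (6).

The small entries contribute $O(\kappa^2L)$ to $V$, which is $O(\Omega^2)$ if $L\le1$. If $L>1$, sum the inequality

$$\kappa x\le x|h'(x)|+f(x)+2x^\alpha\qquad(0<x\le1)$$

over these entries, and apply Lemma 4(a) with $\eta_i=L^{-1/2}$. The result is $\kappa L\lesssim\Omega\sqrt L$, as required. ∎

Since $\kappa\le|h'(\bar\lambda_i)|+2+\ln\bar\lambda_i$ for every $i$, we have $\kappa^2D\lesssim V\lesssim\Omega^2$. If every $\lambda_i>1$, then $A\le D$. Otherwise Lemma 4(c) applies. In either case,

$$A\le1\ \Longrightarrow\ A\lesssim\Omega,\qquad\qquad A>1\ \Longrightarrow\ \kappa\sqrt{1+D}\lesssim\Omega.\tag{7}$$

### B.3 The Bias Term

By (7) we may assume $A>1$. Since $m_1,m_2,m_3\lesssim1+D$, we have $\sigma_1+\sigma_2\lesssim\Omega$. It remains to prove that $U\lesssim\Omega$.

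**Lemma 6.** *There is an absolute constant $\epsilon>0$ with the following property. Let $\nu_0=\epsilon\sum_{i=1}^Se^{-4\lambda_i}\delta_{\lambda_i}$. Suppose $\nu$ is a nonnegative measure on $[0,m]$ and $\Delta=\nu-\nu_0$ satisfies*

$$|\Delta(x^j)|\le\epsilon4^{-j}\sigma_j\qquad\text{for all }j\ge0.\tag{8}$$

*If $A>1$, then $|\Delta(f)|\lesssim\Omega$.*

*Proof.* Delete each entry $\lambda_i$ independently with probability $\epsilon e^{-4\lambda_i}$. Insert the points of an independent Poisson process with intensity $\nu$, and call the resulting list $y$. We show that $y$, padded with zeros, is admissible with probability at least $\frac13$.

*Step 1: moment estimates.* Put $a_j=\sum_i\lambda_i^je^{-3\lambda_i}/j!$ and $\bar a_j=a_j+3^{-j-1}$. Then $\sum_{l\ge0}m_{j+l}/l!=j!\,\bar a_j$. Expanding $e^{\pm x}$ and using $(j+l)!\le2^{j+l}j!\,l!$ and Cauchy–Schwarz, we get

$$\frac{|\Delta(x^je^{\pm x})|}{j!}\le\frac{\epsilon}{\sqrt{j!}}\sum_{l\ge0}8^{-(j+l)/2}\sqrt{\frac{m_{j+l}}{l!}}\le2\epsilon\,2^{-j}\sqrt{\bar a_j}.$$

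Also $k_j(x)^2\le3^{-j}x^je^x/j!$ and $2^{-j}\le\sqrt{3\bar a_j}$. Consequently,

$$|\Delta(k_j)|\le2\epsilon2^{-j}\sqrt{\bar a_j},\qquad\nu_0(k_j^2)\vee\nu(k_j^2)\le5\epsilon3^{-j}\bar a_j.\tag{9}$$

*Step 2: the surviving symbols hide the change.* Let $\gamma=\sqrt\epsilon$. Consider the law that gives mass

$$\pi_i(j)=\gamma e^{-\lambda_i}k_j(\lambda_i)\qquad(j\ge1)$$

and puts its remaining mass at $0$. Multiplied by $e^{-\lambda_i}$, this law is dominated by $\mathsf{Poi}(\lambda_i)$. We can therefore generate the count of a surviving symbol by marking it with probability $e^{-\lambda_i}$, using this law if it is marked, and using a residual law otherwise.

Condition on the deletions, insertions and marks. The unmarked survivors contribute independently, and in the same way, to both profiles. It suffices to compare two lists of subprobability vectors on $\{1,2,\dots\}$. Both lists contain $\pi_i$ for each marked survivor. The first also contains $(k_j(\lambda_i))_{j\ge1}$ for each deleted entry, and the second contains $(k_j(x))_{j\ge1}$ for each inserted point $x$.

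Summed over marked survivors, $\pi_i(j)$ has expectation $d_j\ge\gamma a_j/2$, and $\pi_i(j)^2$ has expectation at most $\gamma^22^{-j}a_j$. Apply Lemma 7 to both lists with

$$r_j=d_j+\nu_0(k_j)+\gamma3^{-j-1}\ge\gamma\bar a_j/2.$$

By (9), either list has $\mathbb E\tau=O(\gamma+\epsilon/\gamma)$ and $\|\mathbb E\zeta\|_2^2=O(\gamma+\epsilon^2/\gamma)$. By (10) and convexity of total variation,

$$\mathbb E\,\mathrm{TV}(\Phi(y),\Phi(\lambda))=O(\epsilon^{1/4}).$$

*Step 3: the number of entries.* By Lemma 7 with one category, the number of deletions is within total variation $O(\sqrt\epsilon)$ of $\mathsf{Poi}(\nu_0(1))$. Condition (8) at $j=0$ gives $\Delta(1)^2\le\epsilon\nu_0(1)+\epsilon^2/4$, and hence $(\sqrt{\nu(1)}-\sqrt{\nu_0(1)})^2\le2\epsilon$. The number of insertions is therefore within $O(\sqrt\epsilon)$ of the same law.

By independence and symmetry, $y$ has at most $S$ entries with probability at least $\frac12-O(\sqrt\epsilon)$. Together with Step 2, this gives admissibility with probability at least $\frac13$ for small $\epsilon$.

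*Step 4: the change in the functional.* The random variable $\sum h(y_i)-\sum h(\lambda_i)$ has mean $\Delta(h)$ and variance at most $(\nu+\nu_0)(h^2)$. Lemma 3 and Chebyshev's inequality give

$$|\Delta(h)|\lesssim\Omega+\sqrt{(\nu+\nu_0)(h^2)}.$$

By (7) and (8), $|\Delta(f)-\Delta(h)|\le\kappa\sigma_1\lesssim\Omega$. On $[0,\infty)$ we have $f+x^2\ge0$ and

$$h^2\lesssim(f+x^2)+\kappa^2(x^2+x^3).$$

Condition (8) gives $(\nu+\nu_0)(x^2+x^3)\lesssim1+D$. Since $L\le eD$, Lemma 5 and (7) give $\nu_0(f)\le\sum_{\lambda_i\le1}f(\lambda_i)\lesssim\Omega^2$. Therefore $(\nu+\nu_0)(h^2)\lesssim\Omega^2+|\Delta(f)|$, and

$$|\Delta(f)|\lesssim\Omega+\sqrt{|\Delta(f)|}.$$

As $\Omega\gtrsim1$ by (7), the lemma follows. ∎

We finish by duality. For $\phi\in C[0,m]$ define

$$\mathcal U(\phi)=\inf\{\nu_0(u)+\epsilon\|u\|:\ u\text{ a polynomial},\ u\ge\phi\text{ on }[0,m]\}.$$

This functional is finite and sublinear. By the Hahn–Banach theorem there is a linear functional $\nu\le\mathcal U$ with $\nu(f)=\mathcal U(f)$. Since $\mathcal U(\phi)\le0$ whenever $\phi\le0$, the functional $\nu$ is a nonnegative measure. Testing it on $\pm x^j$ gives (8).

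Lemma 6 now yields $\mathcal U(f)-\nu_0(f)\lesssim\Omega$. The same argument applies to $-f$. Hence

$$\epsilon U=\mathcal U(f)+\mathcal U(-f)\lesssim\Omega,$$

which completes the proof of Theorem 3. ∎

## Appendix C. Auxiliary Lemma

The following Poisson approximation is of the type proved by Roos (1999) and applied to profiles by P. Valiant (2011). We include a short proof. Han and Niles-Weed (2024) use complex Gaussian integrals for related bounds.

**Lemma 7.** *Finitely many items independently fall into a countable set of categories. Item $i$ falls into category $j$ with probability $\pi_i(j)$, and into none with the remaining probability. Let $\Pi$ be the law of the vector of category counts. For positive summable $(r_j)$, put*

$$\tau=\sum_{i,j}\frac{\pi_i(j)^2}{r_j},\qquad\zeta_j=\frac{\sum_i\pi_i(j)-r_j}{\sqrt{r_j}}.$$

*Then $\mathrm{TV}\big(\Pi,\bigotimes_j\mathsf{Poi}(r_j)\big)\le C\sqrt{\tau+\|\zeta\|_2^2}$ for an absolute constant $C$.*

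In Appendix B the list is random. It consists of independent random vectors and possibly an independent Poisson process of vectors. In this case $\sum_j\mathrm{Var}\,\zeta_j\le\mathbb E\tau$, so

$$\mathbb E\,\mathrm{TV}\Big(\Pi,\bigotimes_j\mathsf{Poi}(r_j)\Big)\le C\sqrt{2\,\mathbb E\tau+\|\mathbb E\zeta\|_2^2}.\tag{10}$$

*Proof.* Total variation is the supremum of its values on finite marginals, so assume there are finitely many categories. Let $\xi$ have density $e^{-|\xi|^2}/\pi$ on $\mathbb C$. Translating $\xi$ by $\sqrt r$ shows that

$$\mathbb E\Big[(1+\xi/\sqrt r)^l(1+\bar\xi/\sqrt r)^{l'}e^{-2\sqrt r\,\mathrm{Re}\,\xi}\Big]=\frac{\mathbb 1(l=l')}{k_l(r)}.$$

Take independent copies $\xi_j$ and put $Z_i=\sum_j\pi_i(j)\xi_j/\sqrt{r_j}$. Applying the identity to the generating function of $\Pi$, and using $|1+z|^2\le e^{2\mathrm{Re}\,z+|z|^2}$, gives

$$1+\chi^2=\mathbb E\Big[\prod_i|1+Z_i|^2\,e^{-2\mathrm{Re}\sum_j\sqrt{r_j}\xi_j}\Big]\le\mathbb E\exp\Big(\sum_i|Z_i|^2+2\,\mathrm{Re}\sum_j\zeta_j\xi_j\Big),$$

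where $\chi^2$ is the divergence of $\Pi$ from the product Poisson law. The quadratic form $\sum_i|Z_i|^2$ has trace $\tau$. For $\tau<\frac12$, Cauchy–Schwarz bounds the right side by $(1-2\tau)^{-1/2}e^{2\|\zeta\|_2^2}$. This proves the claim when $\tau+\|\zeta\|_2^2\le\frac14$, and otherwise the claim is trivial. ∎

## Appendix D. Proof of Main Lemmas

### D.1 Proof of Lemma 1

For $\alpha<1$ we have $x^\alpha/(1-\alpha)=\int\frac x{x+t}\rho(dt)$. Using $\frac{1-e^{-x-t}}{x+t}=\int_0^1e^{-s(x+t)}ds$, we get

$$\frac{x^\alpha}{1-\alpha}-b(x)=\frac1{\Gamma(2-\alpha)}\int_0^1xe^{-sx}s^{-\alpha}ds.$$

Since $xe^{-sx}=\mathbb E[X(1-s)^{X-1}]$, a beta integral gives $\mathbb Eg(X)=f(x)-b(x)$. The case $\alpha=1$ follows by letting $\alpha\uparrow1$.

For the variance, use the Poisson Poincaré inequality $\mathrm{Var}\,\phi(X)\le x\,\mathbb E(\phi(X+1)-\phi(X))^2$. For $j\ge1$,

$$g(j+1)-g(j)=\frac1{1-\alpha}\Big(\frac{\alpha\,j!}{\Gamma(j+2-\alpha)}-1\Big),$$

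with limit $-1-\Gamma'(j+1)/\Gamma(j+1)$ at $\alpha=1$. By Stirling's formula, this increment is $f'(j+1)+O((j+1)^{\alpha-2})$ for all $j\ge0$. It suffices to show that

$$\mathbb E\big(g(X+1)-g(X)-f'(x\vee1)\big)^2\lesssim(x\vee1)^{2\alpha-3}.$$

For $x\le1$ the left side is bounded. For $x>1$, the mean value theorem bounds the contribution of $\{X\ge x/2\}$ by a constant times $x^{2\alpha-4}\,\mathbb E[1+(X+1-x)^2]\lesssim x^{2\alpha-3}$. The complementary event contributes $O(e^{-x/8}(1+\ln x)^2)$. ∎

### D.2 Proof of Lemma 2

First replace $\rho$, in (1) and in the definition of $f_B$, by a finite measure $\sum_{l=1}^q\rho_l\delta_{t_l}$ with $\rho_l>0$ and $0<t_1<\dots<t_q$. Put

$$\Psi(R)=\int\frac{R}{(R+t)(1+t)}\rho(dt).$$

The rational function $u-f$ has simple poles at $-t_l$, with positive residues $\rho_lt_l$. It therefore has a real zero $-s_l$ between each two consecutive poles. By interlacing,

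$$E(z)=\frac{\prod_{l<q}(z+s_l)}{\prod_{l\le q}(z+t_l)}=\sum_l\frac{e_l}{z+t_l}\qquad\text{with all }e_l>0.$$

The quotient $Z=(u-f)/E$ has no poles, so it is a polynomial. Comparing residues gives $e_lZ(-t_l)=\rho_lt_l$. Hence

$$v(z)=\sum_le^{-Bt_l}\,\frac{\rho_lz+e_lZ(z)}{z+t_l}$$

is a real polynomial of degree at most $1\vee\deg u$, and

$$v-f_B=\vartheta\cdot(u-f),\qquad\vartheta(z)=\frac1{E(z)}\sum_l\frac{e_l\,e^{-Bt_l}}{z+t_l}.$$

For $x\ge0$ we have $0\le\vartheta(x)\le1$, which is the first claim.

Let $z=Re^{i\theta}$ with $|\theta|<\pi$, and put $c=\cos(\theta/2)$. The numbers $1/(z+t_l)$ lie in a sector of opening $|\theta|$. Thus $|E(z)|\ge c\sum_le_l/|z+t_l|$, and $|\vartheta(z)|\le1/c$. Also $|z+t|\ge c(R+t)$ and $e^{-Bt}\le1/(1+t)$, so

$$|f(z)|\le(1+R)\Psi(R)/c,\qquad|f_B(z)|\le\Psi(R)/c.$$

It follows that

$$c^2|v(z)|\le\max_{|z'|=R}|u(z')|+2(1+R)\Psi(R).$$

On the circle, $|1+z/R|^2=4c^2$. The maximum principle applied to the polynomial $(1+z/R)^2v(z)$ now gives

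$$\max_{|z|\le R/2}|v(z)|\le16\Big(\max_{|z|=R}|u(z)|+2(1+R)\Psi(R)\Big).\tag{11}$$

For the original $\rho$, approximate the finite measure $(1+t)^{-2}\rho(dt)$ weakly by finitely supported measures on $(0,\infty)$. The corresponding functions $f$, $f_B$ and $\Psi$ converge pointwise on $[0,\infty)$. The polynomials $v$ have bounded degree and, by (11), bounded coefficients. A subsequence therefore converges, and its limit satisfies both the first claim and (11).

Finally, $\Psi(R)=f(R)/(1-R)$, extended continuously at $R=1$. Hence $(1+R)\Psi(R)\lesssim|f(R)|+R$, and the second claim follows. ∎
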